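# Small error probabilities in nonparametric signal detection: a proof by Brownian time change

Claude

*Autonomous unpublished manuscript*

**Keywords:** signal detection, Neyman test, kernel-based tests, moderate deviations, maxisets.

**Abstract.** Ermakov found the asymptotics of small error probabilities of quadratic tests in Gaussian white noise. He used them to describe the alternatives whose type II error probabilities decay at a prescribed exponential rate. We give a short proof of these results. The centered test statistic is a Wiener process evaluated at a random time close to one, and the reflection principle then gives the exact and the logarithmic asymptotics together.

## 1. Introduction

Tests are usually applied when both error probabilities are small, and there the central limit theorem gives little information. For Neyman type tests and kernel-based tests, Ermakov [5] obtained the asymptotics of such probabilities (Theorem 3.1 of [5]). From them he deduced necessary and sufficient conditions for a given exponential decay of the type II error probability (Theorems 5.1–5.3 of [5]). We prove both the asymptotics and the conditions, keeping these theorem numbers.

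The proof in [5] follows Cramér's method and re-estimates the remainder terms in a lemma of [2]. Kernel-based tests require a second moderate deviation theorem, taken from [3], and most proofs of the conditions are referred to [4]. Cramér's method consists of an exponential change of measure, an expansion of the cumulant generating function, and a normal approximation under the new measure. Its martingale version, in which the quadratic characteristic is assumed to be concentrated, has the same steps [6]. Another route, taken for Wiener chaos in [11], bounds all cumulants and invokes the large deviation lemma of Rudzkis, Saulis and Statulevičius.

Our proof has none of these steps. It consists of two observations.

1. The centered statistic is distributed as $b(\tau)$, where $b$ is a Wiener process and $\sqrt\tau$ is the norm of a Gaussian vector. Hence $\tau$ is concentrated.
2. If $\tau\in[t_1,t_2]$, then $b(\tau)$ lies between the minimum and the maximum of $b$ on this interval, and their laws are explicit.

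The result is a single nonasymptotic inequality, (7.3). It covers both error probabilities, both deviation zones and both kinds of tests.

The devices are classical. Nualart and Peccati [9] used the Brownian time change to prove central limit theorems for multiple Wiener integrals. Comparing $b(\tau)$ with $b(1)$ when $\tau$ is near one is the method of Heyde and Brown [8] for rates in the martingale central limit theorem; see also [7]. Our Lemma 7.2 is a form of that comparison suited to relative errors. The passage from the asymptotics to the conditions uses the splitting into low and high frequencies from [4].

One assertion of Theorem 3.1 in [5] is false without a restriction on the rate. We prove it with the restriction and give a counterexample without it (Remark 3.1). We do not treat the supplementary Theorems 3.2 and 5.4–5.8 of [5].

The observation is
$$dY_\varepsilon(t)=S(t)\,dt+\varepsilon\,dw(t),\qquad t\in[0,1],$$
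where $S\in\mathbb L_2(0,1)$ and $w$ is a Wiener process. The hypothesis $S=0$ is tested against simple alternatives $S=S_\varepsilon$. Limits are taken as $\varepsilon\to0$, possibly along a sequence.

Section 2 defines consistency, and Section 3 states the asymptotics. Sections 4 and 5 describe the consistent alternatives. Section 6 concerns kernel-based tests. The proofs are in Section 7.

The letters $c,C$ stand for positive constants. We write $f=\Omega(g)$ if $f\ge cg$ for small $\varepsilon$, and $f\asymp g$ if also $g=\Omega(f)$. The standard normal distribution function is $\Phi$, and $\bar\Phi=1-\Phi$. For a fixed orthonormal basis $\{\phi_j\}$, the Besov bodies are
$$\mathbb B^s_{2\infty}(P_0)=\Big\{S=\sum_j\theta_j\phi_j:\ \sup_{m>0}m^{2s}\sum_{|j|>m}\theta_j^2\le P_0\Big\},\qquad P_0>0 .$$
The index $j$ runs over the positive integers, except for kernel-based tests, where it runs over all integers.

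## 2. Consistency in the large deviation sense

A statistic $Z_\varepsilon$ generates the tests $L_\varepsilon=\mathbf 1_{\{Z_\varepsilon>x_\varepsilon\}}$, with error probabilities
$$\alpha_\varepsilon=\mathbf P_0(Z_\varepsilon>x_\varepsilon),\qquad \beta_\varepsilon=\mathbf P_{S_\varepsilon}(Z_\varepsilon\le x_\varepsilon).$$
Let $r_\varepsilon\to\infty$. The family $S_\varepsilon$ is **$r_\varepsilon$-LD consistent** if $|\log\beta_\varepsilon|=\Omega(r_\varepsilon^2)$ for every choice of thresholds with $|\log\alpha_\varepsilon|=o(r_\varepsilon^2)$. Otherwise it is $r_\varepsilon$-LD inconsistent.

## 3. Asymptotics of error probabilities of quadratic tests

In the basis $\{\phi_j\}$ we observe $y_j=\theta_j+\varepsilon\xi_j$, where $\theta_j=\langle S,\phi_j\rangle$ and the $\xi_j$ are independent standard normal variables. For $S=S_\varepsilon$ we write $\theta_{\varepsilon j}$. The Neyman type statistic is
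$$T_\varepsilon=\varepsilon^{-2}\sum_j\varkappa_{\varepsilon j}^2y_j^2-\rho_\varepsilon^2,\qquad \rho_\varepsilon^2=\sum_j\varkappa_{\varepsilon j}^2 .$$
Put $k_\varepsilon=\sup\{k:\sum_{j<k}\varkappa_{\varepsilon j}^2\le\rho_\varepsilon^2/2\}$ and $\varkappa_\varepsilon^2=\varkappa^2_{\varepsilon k_\varepsilon}$. The assumptions of [5] are as follows.

**A1.** The weights $\varkappa_{\varepsilon j}^2$ decrease in $j$.

**A2.** $A_\varepsilon=\varepsilon^{-4}\sum_j\varkappa_{\varepsilon j}^4\asymp1$.

**A3.** For some $C$ and $\lambda>1$, we have $\varkappa^2_{\varepsilon,[Nk_\varepsilon]}\le CN^{-\lambda}\varkappa_\varepsilon^2$ for all $N>1$ and all $\varepsilon$.

**A4.** $\varkappa_{\varepsilon1}^2\asymp\varkappa_\varepsilon^2$, and $\varkappa^2_{\varepsilon,[Nk_\varepsilon]}\ge c(N)\varkappa_\varepsilon^2$ for each $N>1$, with $c(N)>0$.

We standardize the statistic as in Theorem 4.3 of [4]; the factor $2^{-1/2}\varepsilon^{-2}$ is missing from the printed definition of the test in [5]. With $a_j=\varepsilon^{-2}(2A_\varepsilon)^{-1/2}\varkappa_{\varepsilon j}^2$ and $\mu_j=\theta_j/\varepsilon$, the statistic $Z_\varepsilon=\varepsilon^{-2}(2A_\varepsilon)^{-1/2}T_\varepsilon$ takes the form
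$$Z_\varepsilon=\sum_ja_j\big((\mu_j+\xi_j)^2-1\big),\qquad a_j\ge0,\qquad 2\sum_ja_j^2=1.\tag{3.1}$$
Its mean under the alternative is
$$B_\varepsilon=\varepsilon^{-2}\sum_ja_j\theta_{\varepsilon j}^2 .$$
In [5] some conditions are imposed on $D_\varepsilon=(2A_\varepsilon)^{1/2}B_\varepsilon$, which by A2 has the same order as $B_\varepsilon$.

By A1, $k_\varepsilon a_{k_\varepsilon}^2\le1/2$. Hence A4 gives
$$a:=\max_ja_j=O(k_\varepsilon^{-1/2}).\tag{3.2}$$

**Theorem 3.1.** *Assume A1–A4, or only (3.1) and (3.2).*

*Let $x_\varepsilon\to\infty$. Then*
$$\alpha_\varepsilon=(1-\Phi(x_\varepsilon))(1+o(1))\qquad\text{if } x_\varepsilon=o(k_\varepsilon^{1/6}),\tag{3.3}$$
$$\sqrt{2|\log\alpha_\varepsilon|}=x_\varepsilon(1+o(1))\qquad\text{if } x_\varepsilon=o(k_\varepsilon^{1/2}).\tag{3.4}$$

*Let $B_\varepsilon\to\infty$, $x_\varepsilon=O(B_\varepsilon)$ and $B_\varepsilon-x_\varepsilon=\Omega(B_\varepsilon)$. Then*
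$$\beta_\varepsilon=\Phi(x_\varepsilon-B_\varepsilon)(1+o(1))\qquad\text{if } B_\varepsilon=o(k_\varepsilon^{1/6}),\tag{3.5}$$
$$\sqrt{2|\log\beta_\varepsilon|}=(B_\varepsilon-x_\varepsilon)(1+o(1))\qquad\text{if } B_\varepsilon=o(k_\varepsilon^{1/2}),\tag{3.6}$$
*and, however fast $B_\varepsilon$ grows,*
$$|\log\beta_\varepsilon|=\Omega\big(\min\{B_\varepsilon^2,\ B_\varepsilon k_\varepsilon^{1/2}\}\big).\tag{3.7}$$
*In particular, $r_\varepsilon^{-2}|\log\beta_\varepsilon|\to\infty$ if $B_\varepsilon/r_\varepsilon\to\infty$ and $r_\varepsilon=O(k_\varepsilon^{1/2})$.*

**Remark 3.1.** The last assertion is printed in [5] without the condition $r_\varepsilon=O(k_\varepsilon^{1/2})$, but this condition cannot be relaxed. Assume A1–A4 and let $r_\varepsilon k_\varepsilon^{-1/2}\to\infty$. Take $S_\varepsilon=\varepsilon r_\varepsilon\phi_1$ and $x_\varepsilon=B_\varepsilon/2$. Since $a_1\asymp k_\varepsilon^{-1/2}$ by (7.4) below, we have $B_\varepsilon/r_\varepsilon=a_1r_\varepsilon\to\infty$ and $\alpha_\varepsilon\to0$. The test is even in $y_1$, so
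$$\beta_\varepsilon=e^{-r_\varepsilon^2/2}\,\mathbf E_0\big[(1-L_\varepsilon)\cosh(r_\varepsilon\xi_1)\big]\ge(1-\alpha_\varepsilon)e^{-r_\varepsilon^2/2}.$$
Thus $r_\varepsilon^{-2}|\log\beta_\varepsilon|$ stays bounded, and the order in (3.7) is attained.

## 4. Maxisets

Fix $0<r<1/2$ and $0<2\omega<1-2r$. For $S=\sum_j\theta_j\phi_j$ put $\tilde S_m=\sum_{|j|>m}\theta_j\phi_j$. A ball $U$ of a function space $\Xi\subset\mathbb L_2(0,1)$ is a **maxiset** if it has two properties.

*i.* Every family $S_\varepsilon\in U$ with $\|S_\varepsilon\|\asymp\varepsilon^{2r}$ is $\varepsilon^{-2\omega}$-LD consistent.

*ii.* For every $S\in\mathbb L_2(0,1)\setminus\Xi$ there are integers $m_l,n_l\to\infty$ such that $\|\tilde S_{m_l}\|\asymp n_l^{-r}$ and the alternatives $\tilde S_{m_l}$, observed at noise levels $\varepsilon_l=n_l^{-1/2}$, are $\varepsilon_l^{-2\omega}$-LD inconsistent.

In [5] the remainders $\tilde S_m$ are defined through subspaces spanned by successive farthest points of $U$. For Besov bodies we take the coordinate subspaces, as is done in the proofs of [4, 5].

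## 5. Necessary and sufficient conditions of $\varepsilon^{-2\omega}$-LD consistency

Throughout this section we assume A1–A4 and
$$k_\varepsilon\asymp\varepsilon^{-4+8r+4\omega},\qquad \|S_\varepsilon\|\asymp\varepsilon^{2r},\qquad s=\frac r{2-4r-2\omega}.\tag{5.1}$$

### 5.1. Conditions on Fourier coefficients

**Theorem 5.1.** *The family $S_\varepsilon$ is $\varepsilon^{-2\omega}$-LD consistent if and only if, for some $c_1,c_2>0$ and all small $\varepsilon$,*
$$\sum_{|j|<c_2k_\varepsilon}\theta_{\varepsilon j}^2>c_1\varepsilon^{4r}.\tag{5.2}$$

### 5.2. Maxisets and the structure of consistent families

**Theorem 5.2.** *Every body $\mathbb B^s_{2\infty}(P_0)$ is a maxiset.*

**Theorem 5.3.** *The family $S_\varepsilon$ is $\varepsilon^{-2\omega}$-LD consistent if and only if there are $P_0>0$ and functions $S_{1\varepsilon}\in\mathbb B^s_{2\infty}(P_0)$ such that $\|S_{1\varepsilon}\|\asymp\varepsilon^{2r}$ and $S_{1\varepsilon}\perp S_\varepsilon-S_{1\varepsilon}$.*

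**Remark 5.1.** Here $r_\varepsilon=\varepsilon^{-2\omega}$, so consistency means $|\log\beta_\varepsilon|=\Omega(\varepsilon^{-4\omega})$. This is the order used in the proof of Theorem 5.2 in [5]. The relation $r_\varepsilon\asymp\varepsilon^{-\omega}$, which also appears in [5], cannot be intended. Indeed, take weights proportional to $(1+j\varepsilon^{4-8r-4\omega})^{-2}$ and the signal $\varepsilon^{2r}\phi_j$ with $j=[k_\varepsilon\varepsilon^{-\omega/2}]$. It violates (5.2), but $B_\varepsilon\asymp\varepsilon^{-\omega}$, so it is $\varepsilon^{-\omega}$-LD consistent by Lemma 7.3.

## 6. Kernel-based tests

Let $K$ be a bounded even function supported in $[-1/2,1/2]$, with $\int K=1$. Put $K_h(t)=h^{-1}K(t/h)$ and $\gamma^2=2\|K*K\|^2$, where norms of kernels are taken on the real line. Extend $dY_\varepsilon$ periodically. For bandwidths $h=h_\varepsilon\to0$ define
$$\hat S_\varepsilon(t)=\int K_h(t-v)\,dY_\varepsilon(v),\qquad Z_\varepsilon=\gamma^{-1}\varepsilon^{-2}h^{1/2}\big(\|\hat S_\varepsilon\|^2-\varepsilon^2h^{-1}\|K\|^2\big).$$
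We use the basis $\phi_0=1$, $\phi_j=\sqrt2\cos2\pi jt$, $\phi_{-j}=\sqrt2\sin2\pi jt$, $j\ge1$.

The Fourier transform of $K$ may have zeros, so a particular bandwidth can miss a smooth signal altogether. We therefore follow the convention of [4, Section 5]. With $k_\varepsilon$ as in (5.1), a family is called consistent for kernel-based tests if, for some $c_0>0$, it is consistent for every choice of $h_\varepsilon\asymp k_\varepsilon^{-1}$ with $h_\varepsilon\le c_0k_\varepsilon^{-1}$.

**Theorem 6.1.** *Under (5.1), Theorems 5.1–5.3 hold for kernel-based tests.*

**Theorem 6.2.** *For any $h_\varepsilon\to0$, Theorem 3.1 holds for kernel-based tests with $k_\varepsilon=h_\varepsilon^{-1}$ and $B_\varepsilon=\gamma^{-1}\varepsilon^{-2}h_\varepsilon^{1/2}\|K_{h_\varepsilon}*S_\varepsilon\|^2$.*

## 7. Proofs of the theorems

We drop the index $\varepsilon$ from $Z,B,k,x,\alpha,\beta$. Besides Itô's formula, we use three textbook facts.

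**Time change** (Dambis, Dubins and Schwarz; [10, Chapter V, §1]). A continuous martingale $M$ with $M(0)=0$ can be written as $M(t)=b(\langle M\rangle_t)$, where $b$ is a Wiener process on a possibly enlarged probability space.

**Reflection principle** [10, Chapter III, §3]. The maximum of $b$ on $[0,t]$ is distributed as $|b(t)|$.

**Gaussian concentration.** Let $G$ be a Gaussian vector in a separable Hilbert space, with any mean, and suppose $\operatorname{Var}\langle G,f\rangle\le\nu^2\|f\|^2$ for all $f$. Then
$$\mathbf P\big(\big|\|G\|-\mathbf E\|G\|\big|>z\big)\le2e^{-z^2/(2\nu^2)}\quad(z>0),\qquad \operatorname{Var}\|G\|\le4\nu^2.\tag{7.1}$$
The first bound is the concentration inequality for Lipschitz functions [1, Theorem 5.6], applied to finite-dimensional projections of $G$. The second follows from it by integration.

### 7.1. Proof of Theorem 3.1

In this subsection the signal is arbitrary, possibly zero, and $B=\sum_ja_j\mu_j^2$.

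**Lemma 7.1.** *The variable $Z-B$ is distributed as $b(\tau)$, where $b$ is a Wiener process and $\tau\ge0$ is a random time. Moreover, $\sigma^2:=\operatorname{Var}Z$ lies in $[1,1+4aB]$, and*
$$\mathbf P\big(|\sqrt\tau-\sigma|>5az\big)\le2e^{-z^2},\qquad z\ge1.\tag{7.2}$$

*Proof.* Let $w_j$ be independent Wiener processes, and put $X_j(t)=\mu_j+w_j(t)$. By Itô's formula,
$$X_j(1)^2-1-\mu_j^2=2\int_0^1X_j\,dw_j .$$
Hence $Z-B$ is distributed as $M(1)$, where
$$M(t)=\sum_j2a_j\int_0^tX_j\,dw_j,\qquad 0\le t\le1.$$
The summands are independent continuous martingales. Their variances at $t=1$ add up to
$$\sigma^2=4\sum_ja_j^2\big(\tfrac12+\mu_j^2\big)=1+4\sum_ja_j^2\mu_j^2\in[1,1+4aB].$$
So $M$ is a continuous square integrable martingale, and $M(1)=b(\tau)$ with
$$\tau=\langle M\rangle_1=\sum_j\int_0^1(2a_jX_j)^2\,dt,\qquad \mathbf E\tau=\sigma^2 .$$

Thus $\sqrt\tau$ is the norm of the Gaussian vector $G=(2a_jX_j)_j$ in $\mathbb L_2([0,1];\ell_2)$. Since $\mathbf E\|w_j\|^2=1/2$, the Cauchy–Schwarz inequality gives
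$$\operatorname{Var}\langle G,f\rangle=\sum_j4a_j^2\,\mathbf E\langle w_j,f_j\rangle^2\le2a^2\|f\|^2 .$$
By (7.1), $|\sqrt\tau-\mathbf E\sqrt\tau|\le2az$ outside an event of probability at most $2e^{-z^2}$. Also $(\sigma-\mathbf E\sqrt\tau)^2\le\operatorname{Var}\sqrt\tau\le8a^2\le(3az)^2$. These two bounds give (7.2). ∎

**Lemma 7.2.** *Let $b$ be a Wiener process and $\tau\ge0$ any random variable on the same space. For $0<t_1<t_2$ and $u\ge0$ put*
$$p=\mathbf P(\tau\notin[t_1,t_2]),\qquad u_-=\frac u{\sqrt{t_2}},\qquad u_+=\frac{u+\sqrt{t_2-t_1}}{\sqrt{t_1}} .$$
*Then*
$$\bar\Phi(u_+)-p\le\mathbf P(b(\tau)>u)\le\mathbf P(b(\tau)\ge u)\le2\bar\Phi(u_-)-\bar\Phi(u_+)+p .$$

*Proof.* Outside an event of probability $p$, the value $b(\tau)$ lies between the minimum $b_-$ and the maximum $b_+$ of $b$ on $[t_1,t_2]$. Put $\Delta=b(t_2)-b(t_1)$. By independence of increments and the reflection principle, $b_\pm$ is distributed as $b(t_1)\pm|\Delta|$.

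The function $\bar\Phi$ is convex and decreasing on $[0,\infty)$, and $\mathbf E|\Delta|\le\sqrt{t_2-t_1}$. Jensen's inequality therefore gives
$$\mathbf P(b_->u)=\mathbf E\,\bar\Phi\Big(\frac{u+|\Delta|}{\sqrt{t_1}}\Big)\ge\bar\Phi(u_+).$$
The average of the laws of $b_+$ and $b_-$ is the law of $b(t_1)+\Delta=b(t_2)$, which has no atoms. Hence
$$\mathbf P(b_+\ge u)=2\bar\Phi(u_-)-\mathbf P(b_->u)\le2\bar\Phi(u_-)-\bar\Phi(u_+).\qquad∎$$

*Proof of (3.3)–(3.6).* Let $u\ge1$ and suppose that $\delta:=5a(u+B)<1$. Since $1\le\sigma\le1+2aB$, inequality (7.2) with $z=u$ gives $\mathbf P(|\sqrt\tau-1|>\delta)\le2e^{-u^2}$. Apply Lemma 7.2 to $b$ and to $-b$, with $t_1=(1-\delta)^2$ and $t_2=(1+\delta)^2$. If $P$ denotes either $\mathbf P(Z-B>u)$ or $\mathbf P(Z-B\le-u)$, we obtain
$$\bar\Phi(u_+)-2e^{-u^2}\le P\le2\bar\Phi(u_-)-\bar\Phi(u_+)+2e^{-u^2},\qquad u_-=\frac u{1+\delta},\quad u_+=\frac{u+2\sqrt\delta}{1-\delta}.\tag{7.3}$$
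Now let $u\to\infty$, and recall that $\bar\Phi(u)\sim e^{-u^2/2}/(u\sqrt{2\pi})$.

- If $u+B=o(k^{1/2})$, then $\delta\to0$ by (3.2), so $u_\pm\sim u$. The terms $2e^{-u^2}$ in (7.3) are negligible, and $\log P\sim-u^2/2$.
- If $u+B=o(k^{1/6})$, then $\delta u^2\to0$, so $u|u_\pm-u|=O(\delta u^2+u\sqrt\delta)\to0$. Hence $\bar\Phi(u_\pm)\sim\bar\Phi(u)$, and $P\sim\bar\Phi(u)$.

For the zero signal and $u=x$, these statements are (3.4) and (3.3). For the signal $S_\varepsilon$ and $u=B-x\asymp B$, they are (3.6) and (3.5).

*Proof of (3.7).* Take $z=\sqrt{B/a}$ in (7.2); this exceeds one because $a<1$ and $B\to\infty$. Outside an event of probability at most $2e^{-B/a}$,
$$\tau\le t:=(\sigma+5\sqrt{aB})^2\le C(1+aB).$$
Put $u=B-x\ge cB$. The reflection principle on $[0,t]$ gives
$$\beta\le2\bar\Phi(u/\sqrt t)+2e^{-B/a}\le e^{-u^2/(2t)}+2e^{-B/a}\le3\exp\big(-c\min\{B^2,B/a\}\big).$$
The minimum tends to infinity, so (3.7) follows from (3.2). ∎

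### 7.2. Proof of Theorem 5.1

**Lemma 7.3.** *Assume (3.1) and (3.2). Let $r_\varepsilon\to\infty$ and $r_\varepsilon=o(k^{1/2})$. A family is $r_\varepsilon$-LD consistent if and only if $B=\Omega(r_\varepsilon)$.*

*Proof.* Suppose that $B\ge cr_\varepsilon$ and $|\log\alpha|=o(r_\varepsilon^2)$. By (3.4), the threshold $cr_\varepsilon/2$ has type I error probability $\exp\{-c^2r_\varepsilon^2(1+o(1))/8\}$, which is eventually smaller than $\alpha$. Hence $x\le cr_\varepsilon/2\le B/2$. Since $\beta$ increases with the threshold, (3.7) at the threshold $B/2$ gives $|\log\beta|=\Omega(r_\varepsilon^2)$.

Suppose instead that $B=o(r_\varepsilon)$ along a sequence. Take $x=B+\sqrt{r_\varepsilon}$ on this sequence and $x=\sqrt{r_\varepsilon}$ elsewhere. Then $|\log\alpha|=o(r_\varepsilon^2)$ by (3.4). Along the sequence $\operatorname{Var}Z\le1+4aB\to1$, so $\beta\to1$ by Chebyshev's inequality. ∎

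Put $q_j=k^{1/2}a_j$. For every $N>0$ we have, uniformly in small $\varepsilon$,
$$c(N)\le q_j\le C\quad(|j|<Nk),\qquad q_j\le\eta(N)\quad(|j|\ge Nk),\tag{7.4}$$
where $c(N)>0$, and $\eta(N)\to0$ as $N\to\infty$.

Indeed, A3 gives $a_j\le C(k/j)^\lambda a_k$ for $j>k$. With (3.2), this yields both upper bounds. With $a_1\le Ca_k$, it also yields $1/2=\sum_ja_j^2\le Cka_k^2$. Thus $q_k\ge c$, and the lower bound follows from A1 and A4.

Now let $r_\varepsilon=\varepsilon^{-2\omega}$. By (5.1),
$$r_\varepsilon k^{-1/2}\asymp\varepsilon^{2-4r-4\omega}\to0,\qquad B/r_\varepsilon\asymp\varepsilon^{-4r}\sum_jq_j\theta_{\varepsilon j}^2 .$$
By Lemma 7.3, consistency is therefore equivalent to $\sum_jq_j\theta_{\varepsilon j}^2=\Omega(\varepsilon^{4r})$. By (7.4),
$$c(N)\sum_{|j|<Nk}\theta_{\varepsilon j}^2\ \le\ \sum_jq_j\theta_{\varepsilon j}^2\ \le\ C\sum_{|j|<Nk}\theta_{\varepsilon j}^2+C\eta(N)\varepsilon^{4r}.$$
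The left inequality with $N=c_2$ shows that (5.2) is sufficient. The right inequality with $N$ large shows that it is necessary. ∎

### 7.3. Proof of Theorems 5.3 and 5.2

By (5.1), $k^{-s}\asymp\varepsilon^{2r}$. Let $Q_N$ be the orthogonal projection onto the span of the $\phi_j$ with $|j|<Nk$.

Suppose that (5.2) holds, and take $S_{1\varepsilon}=Q_{c_2}S_\varepsilon$. This function is orthogonal to $S_\varepsilon-S_{1\varepsilon}$ and has norm of order $\varepsilon^{2r}$. It lies in a fixed Besov body, since the defining supremum is at most $(c_2k)^{2s}\|S_\varepsilon\|^2\le C$.

Conversely, let $S_{1\varepsilon}$ be as in Theorem 5.3. Then $\|S_{1\varepsilon}-Q_NS_{1\varepsilon}\|\le P_0^{1/2}(Nk)^{-s}$, and orthogonality gives
$$c\varepsilon^{4r}\le\langle S_\varepsilon,S_{1\varepsilon}\rangle=\langle Q_NS_\varepsilon,S_{1\varepsilon}\rangle+\langle S_\varepsilon,S_{1\varepsilon}-Q_NS_{1\varepsilon}\rangle\le C\varepsilon^{2r}\|Q_NS_\varepsilon\|+CN^{-s}\varepsilon^{4r}.$$
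For large $N$ this implies (5.2). Theorem 5.3 now follows from Theorem 5.1.

Property *i* of a maxiset is the case $S_{1\varepsilon}=S_\varepsilon$ of Theorem 5.3. For property *ii*, suppose that $S$ lies in no body $\mathbb B^s_{2\infty}(P_0)$. Then $m_l^s\|\tilde S_{m_l}\|\to\infty$ for some integers $m_l\to\infty$. Put $n_l=[\|\tilde S_{m_l}\|^{-1/r}]$ and $\varepsilon_l=n_l^{-1/2}$. Then $n_l\to\infty$ and
$$\|\tilde S_{m_l}\|\asymp\varepsilon_l^{2r}\asymp k_{\varepsilon_l}^{-s},$$
so $m_l/k_{\varepsilon_l}\to\infty$. For each $c_2$, the sum in (5.2) for $\tilde S_{m_l}$ is thus eventually zero. By Theorem 5.1 these alternatives are inconsistent. ∎

### 7.4. Proof of Theorems 6.2 and 6.1

Put $\hat K(v)=\int K(t)\cos(2\pi vt)\,dt$. Since $K$ is even, $\hat S_\varepsilon=\sum_j\hat K(jh)y_j\phi_j$. For $h\le1/2$, the supports of $K_h$ and $K_h*K_h$ fit in one period, so Parseval's identity gives
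$$\sum_j\hat K(jh)^2=\frac{\|K\|^2}h,\qquad \sum_j\hat K(jh)^4=\frac{\gamma^2}{2h}.$$
Hence the kernel statistic has exactly the form (3.1), with $a_j=\gamma^{-1}h^{1/2}\hat K(jh)^2$. Since $\hat K$ is bounded, (3.2) holds whenever $k\asymp h^{-1}$. This proves Theorem 6.2.

For Theorem 6.1 it remains to check (7.4) for $q_j=\gamma^{-1}(kh)^{1/2}\hat K(jh)^2$, where $kh\asymp1$. The upper bounds hold because $\hat K$ is bounded and tends to zero at infinity. So (5.2) is necessary for consistency at any such bandwidth.

For sufficiency, the lower bound in (7.4) is needed only with $N=c_2$. Since $\hat K$ is continuous and $\hat K(0)=1$, we can choose $c_0$ so that $\hat K\ge1/2$ on $[-c_0c_2,c_0c_2]$. The lower bound then holds whenever $h\le c_0/k$. This proves Theorem 5.1 for kernel-based tests. Subsection 7.3 uses only Theorem 5.1 and applies unchanged. ∎
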